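# COMPUTING OPTIMALITY CERTIFICATES FOR GENERAL INTEGER VARIABLES WHEN A SMALL ONE EXISTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halbig et al. observed that convex mixed-integer problems with $n$ integer variables often have optimality certificates far below the worst-case size $2^n$. We show that this can be exploited whatever the range of the integer variables. Suppose a problem with finite support set $\mathcal Z$ has a certificate of size at most a given number $s\ge2$. Then a deterministic algorithm finds the optimal value and a certificate from
$$s^{O(n^{7/8}\log^5(2n))}\,(1+\log|\mathcal Z|)$$
convex subproblems. The exponent does not depend on the variable bounds, the number of continuous variables, an accuracy or a margin. The algorithm uses fractional suspension points and needs Lagrange multipliers to exist there. We count subproblems and do not bound the running time. The proof rests on a theorem about the half space depth of arbitrary finite point sets.

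## 1. INTRODUCTION

A solver that declares a solution optimal should be able to say why. For convex mixed-integer nonlinear problems, Baes et al. (2016) give such a reason. It is a family of at most $2^n$ half spaces that contain every better point of the continuous relaxation and have no mixed-integer point in common. Paat et al. (2022) construct these certificates for unconstrained problems with two integer variables.

Halbig et al. (2024) generalized the certificates, computed them for benchmark instances, and often found them to be very small. Their algorithm, however, has no guarantee in terms of the smallest certificate. This raises the question whether a small certificate makes optimality easier to prove for an algorithm that does not know it.

Worst-case results do not answer this. With a first-order oracle, $\Omega(2^n)$ calls are necessary in general (Basu et al. 2023). The centerpoint method (Basu and Oertel 2017) and the algorithm of Luo (2026) need $2^{O(n)}$ calls, up to factors polynomial in the remaining encoding lengths.

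The closest results that we know come from learning theory. Patel and Vempala (2026) learn an intersection of $s$ half spaces with margin $\gamma$ in time $\exp(O(\sqrt{n\log(1/\gamma)\log s}))$, up to polynomial factors. Integer points of $[-R,R]^n$ can have margin $1/R$ or less, so a bound of this form gives nothing below $2^{\Theta(n)}$ once the variables have $n$ binary digits. Alman et al. (2026) and Lu (2026) need no margin, but treat only a few half spaces. They find regions lying mostly on one side of an unknown hyperplane, without prescribing the side. A certificate needs the side that is cut off.

Our contribution has two parts.

a) We prove that the half spaces containing a fraction $\alpha\le1/2$ of a finite set in $\mathbb R^n$ can be pierced by $\alpha^{-\Gamma}$ points of depth at least $\alpha^{\Gamma}$, where $\Gamma=O(n^{7/8}\log^5(2n))$. Plain sampling gives $\Gamma=O(n)$.

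b) We derive the bound stated in the abstract. For problems in $[-R,R]^n$ with a certificate of polynomial size, it is $2^{o(n)}\log(2R)$ subproblems. To our knowledge, this is the first bound for such problems that is both subexponential in $n$ and polynomial in $\log R$. It also holds if $s$ is the number of leaves of a branch-and-bound tree with arbitrary disjunctions.

Section 2 fixes the setting, and Section 3 contains the main theorems and the algorithm. Section 4 reduces the geometric theorem to a statement on sign patterns, which is proved in Section 5. Section 6 lists what remains open.

## 2. PROBLEM STATEMENT

We consider
$$\min\{f(z,y)\mid g(z,y)\le0,\ z\in\mathcal Z,\ y\in\mathbb R^d\},\tag{1}$$
where $f$ and the components of $g$ are convex and the support set $\mathcal Z\subseteq\mathbb Z^n$ is finite and known. We assume that (1) has an optimal solution, with value $v^*$. The value function
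$$v(z)=\inf\{f(z,y)\mid g(z,y)\le0\},\qquad z\in\mathbb R^n,$$
is convex and equals $+\infty$ on infeasible fibers.

**Assumption 2.1.** *For every $\tilde z\in\operatorname{conv}\mathcal Z$ the following holds. If the fiber problem defining $v(\tilde z)$ is feasible, it has an optimal solution with Lagrange multipliers. Otherwise, the problem of minimizing the largest constraint violation on the fiber has one.*

An *evaluation* at $\tilde z$ solves these fiber subproblems. The multipliers of the constraint $z=\tilde z$ give a subgradient $h$ of $v$, or of the minimal violation. In both cases
$$h^\top(z-\tilde z)\ge0\quad\Longrightarrow\quad v(z)\ge v(\tilde z).\tag{2}$$

**Definition 2.2** (Certificate). *Pairs $(z_i,h_i)\in\operatorname{conv}\mathcal Z\times\mathbb R^n$ form a certificate if each satisfies (2) and $v(z_i)\ge v^*$, and no $z\in\mathcal Z$ satisfies $h_i^\top(z-z_i)<0$ for all $i$.*

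This is the certificate of Halbig et al. (2024), written in the integer variables, except that suspension points may be fractional. It is verified in the same way, by one convex problem per pair and one linear problem over $\mathcal Z$.

**Definition 2.3** (Cover number). *The cover number $\sigma$ is the least number of convex sets that cover $\mathcal Z$ and on each of which $v\ge v^*$.*

**Observation 2.4.** *The cover number is at most the size of any certificate of Baes et al., of Halbig et al., or of Definition 2.2. It is also at most the number of leaves of any branch-and-bound tree for (1) that uses linear disjunctions and bounds from the continuous relaxation.*

Indeed, one takes the complements of the half spaces or the regions of the leaves.

**Definition 2.5** (Depth). *The depth of a point $w$ with respect to a finite set $X\subseteq\mathbb R^n$ is the smallest fraction of $X$ in a closed half space containing $w$.*

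## 3. DETERMINING OPTIMALITY CERTIFICATES

A cut at a deep point removes many candidates, as in the centerpoint method. For a certificate, that point must also have value at least $v^*$. The next theorem gives a short list that contains such a point.

**Theorem 3.1.** *There is $\Gamma=\Gamma(n)=O(n^{7/8}\log^5(2n))$ with the following property. For every finite nonempty $X\subseteq\mathbb R^n$ and every $0<\alpha\le1/2$, there is a set $W\subseteq\operatorname{conv}X$ such that*

1. *$|W|\le\alpha^{-\Gamma}$,*
2. *every point of $W$ has depth at least $\alpha^\Gamma$,*
3. *$W$ meets every closed half space that contains at least $\alpha|X|$ points of $X$.*

The set $W$ depends only on $X$ and $\alpha$, so choosing it takes no evaluation.

**Algorithm 1** Determine a certificate.

**Input** Problem (1) and a number $s\ge2$

1. Set $X\leftarrow\mathcal Z$ and $i\leftarrow0$.
2. While $X\ne\emptyset$:
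   - Choose $W$ by Theorem 3.1 for $X$ and $\alpha=1/s$, and evaluate all its points.
   - Increase $i$. Let $z_i$ maximize $v$ on $W$, and let $h_i$ be its normal vector.
   - Set $X\leftarrow\{z\in X\mid h_i^\top(z-z_i)<0\}$.
3. Return all pairs $(z_i,h_i)$.

**Theorem 3.2.** *Under Assumption 2.1, Algorithm 1 returns at most $1+s^\Gamma\ln|\mathcal Z|$ pairs and makes at most $s^\Gamma$ evaluations per pair. If $s\ge\sigma$, the pairs form a certificate and $\min_iv(z_i)=v^*$. If in addition $f$ is strictly convex, some $z_i$ is the integer part of an optimal solution.*

*Proof.* Each round removes at least a fraction $s^{-\Gamma}$ of $X$, which gives both counts.

Let $s\ge\sigma$. In each round there is $Y\subseteq X$ with $|Y|\ge|X|/s$ and $v\ge v^*$ on $\operatorname{conv}Y$. The polytopes $\operatorname{conv}Y$ and $\operatorname{conv}W$ meet, since otherwise a closed half space would contain $Y$ and miss $W$. Convexity of $v$ gives $v(z_i)\ge v^*$. Hence the output is a certificate.

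An optimal $z^*\in\mathcal Z$ is removed in some round $i$. By (2), $v^*=v(z^*)\ge v(z_i)$, so $v(z_i)=v^*$. Again by (2), $v\ge v^*$ at the midpoint of $z_i$ and $z^*$. For strictly convex $f$ this forces $z_i=z^*$. $\square$

For the verification problem, no bound on $\sigma$ has to be supplied.

**Corollary 3.3.** *Under Assumption 2.1, a given optimal solution can be certified with at most $2(2\sigma)^{2\Gamma}(1+\ln|\mathcal Z|)$ evaluations, without knowledge of $\sigma$.*

*Proof.* Run Algorithm 1 for $s=2,4,8,\dots$ until every $v(z_i)$ is at least the value of the given solution. This happens for some $s\le2\sigma$, and the bounds grow geometrically. $\square$

## 4. FROM DENSE RECTANGLES TO DEEP POINTS

A *rectangle* in a product $A\times X$ is a set $A'\times X'$ with $A'\subseteq A$ and $X'\subseteq X$.

**Proposition 4.1.** *Let $N$ exceed an absolute constant and put $\lambda=N^{7/8}(\ln N)^5$. Let $A$ and $X$ be finite multisets in $\mathbb R^N$ with $a^\top x\ne0$ for all pairs, and call $(a,x)$ good if $a^\top x<0$. Suppose at least a fraction $\alpha>0$ of the pairs is good. Then some rectangle contains at least a fraction $\alpha^\lambda$ of all pairs, and at least a fraction $1-N^{-1/4}$ of its pairs is good.*

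We combine this with the duality argument of Alon and Kleitman (1992) and the net theorem (Blumer et al. 1989). The latter says that, with probability at least $1/2$, a sample of $O((n/\eta)\log(2/\eta))$ independent points from a distribution on $\mathbb R^n$ meets every closed half space of probability at least $\eta$.

*Proof of Theorem 3.1.* Let $N$ be the larger of $n+1$ and a large constant, and put $\beta=N^{-1/4}$. Let $\mathcal Y$ be the family of intersections of $X$ with closed half spaces that have at least $\alpha|X|$ points.

Take any multiset $A$ of members of $\mathcal Y$. After shifting the half spaces slightly and homogenizing, Proposition 4.1 gives a rectangle $A'\times X'$. Each side has relative size at least $\alpha^\lambda$, and at least half of the sets $Y\in A'$ satisfy $|X'\setminus Y|\le2\beta|X'|$.

Draw $m=O(N)$ independent uniform points of $X'$. Call the sample a *net* if it meets every closed half space containing at least half of $X'$. For $Y$ as above, the sample lies in $Y$ with probability at least $(1-2\beta)^m$. Conditioned on this, it is a net with probability at least $1/2$, by the net theorem for $X'\cap Y$ with $\eta=1/4$. So some net $T$ is contained in at least a fraction
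$$\zeta=\tfrac14\alpha^\lambda(1-2\beta)^m=\alpha^\lambda e^{-O(N^{3/4})}$$
of the members of $A$.

Consider the convex hulls of all subsets of $X'$ that omit fewer than $|X'|/(2N)$ points. Any $N$ of these subsets share more than half of $X'$. The hull of the shared points meets $\operatorname{conv}T$, since $T$ is a net. By Helly's theorem, some $w\in\operatorname{conv}T$ lies in all these hulls. Every closed half space containing $w$ then contains at least $|X'|/(2N)$ points of $X'$. Thus $w$ has depth at least $\alpha^\lambda/(2N)$ with respect to $X$.

As $A$ was arbitrary, the minimax theorem gives a finitely supported distribution on points of this depth under which every $\operatorname{conv}Y$, $Y\in\mathcal Y$, has probability at least $\zeta$. The net theorem for this distribution gives a set $W$ of size $O(N\zeta^{-2})$ with property 3. Since $\alpha\le1/2$, we can take $\Gamma=3\lambda$. $\square$

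## 5. EXISTENCE OF DENSE RECTANGLES

We prove Proposition 4.1 by contradiction. The elements of $A$ are called rows and those of $X$ columns. We first pass to a rectangle whose density cannot be raised cheaply. We then split its rows repeatedly and delete the columns that become poor. Two potentials show that the splitting costs far less than a given budget, although it almost never stops before that budget is spent.

Throughout, $N$ is large, constants in $O(\cdot)$ are absolute, and
$$L=\ln N,\quad K=\sqrt N,\quad\theta=\frac1\lambda,\quad\Lambda=\frac N\lambda,\quad\tau=N^{-1/8},\quad\varepsilon=N^{-1/8}L^{-4}.$$
These choices give
$$\varepsilon L^8\Lambda\sqrt N=L\Lambda^2/\varepsilon^2=K/L.\tag{3}$$
For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

### 5.1. A stable rectangle

Choose a rectangle that maximizes its density of good pairs times the $\theta$-th power of its relative size. Its relative size is at least $\alpha^\lambda$. Rename it $A\times X$, let $\rho$ be its density, and **assume that $\rho<1-N^{-1/4}$.** We write $\mu$ for the uniform measure on $A$, $X$ or $A\times X$, and $\chi$ for the indicator of the good pairs.

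A *kernel* is an average of functions $U(a)V(x)$ with $0\le U,V\le1$. Equivalently, it is the probability that a random rectangle contains $(a,x)$. Products and averages of kernels are kernels. Let $\Pr_\pi$ be the distribution on pairs proportional to a kernel $\pi$. By maximality, $\mathbb E[\chi\pi]\le\rho(\mathbb E\pi)^{1-\theta}$ for indicators of rectangles. Concavity extends this to kernels, so
$$\Pr\nolimits_\pi(\text{good})\le\rho\,(\mathbb E\pi)^{-\theta}.\tag{4}$$

Replace each column by $2N$ copies, and perturb them without changing any sign so that any $N$ columns are linearly independent. This preserves (4). For such vectors, Forster (2002) gives an invertible linear map and positive scalings after which the columns $p(x)$ satisfy
$$|p(x)|^2=N,\qquad\mathbb E_x\,pp^\top=I.$$
We transform the rows dually.

Put $P[w]=\mathbb E_x[w\,pp^\top]$ for a function $w$ on $X$, and identify sets with their indicators. Since $\|P[w]\|^2=\mathbb E_{x,x'}\,w(x)w(x')(p(x)^\top p(x'))^2$, the inequality $|w|\le w'$ implies $\|P[w]\|\le\|P[w']\|$. Comparison with the trace gives
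$$\sqrt N\,\mathbb Ew\le\|P[w]\|\le N\,\mathbb Ew\qquad(w\ge0).\tag{5}$$

Let $D_a(x)=\chi(a,x)/\rho-1$, and let $D_C$ be its average over a set $C$ of rows.

**Lemma 5.1.** *The set $A_1=\{a\mid\|P[D_a]\|\le32\Lambda\}$ has measure at least $1/2$.*

*Proof.* By (4), the integral of $D$ over a rectangle of measure $m$ is at most $m^{1-\theta}-m\le\theta$. It is at least $-2\theta$, because $\mathbb ED=0$ and the complement consists of two rectangles. Hence $|\mathbb E[DUV]|\le8\theta$ for all sign functions $U(a),V(x)$.

Grothendieck's inequality (see Alon and Naor 2006) allows us to replace $UV$ by an inner product of vectors of norm at most one, at the loss of a factor $2$. The vectors $P[D_a]/\|P[D_a]\|$ and $pp^\top/N$ give $\mathbb E_a\|P[D_a]\|\le16\Lambda$. Apply Markov's inequality. $\square$

The next lemma uses Gaussian caps, as do Rothvoss (2014) and Alman et al. (2026).

**Lemma 5.2.** *Let $\xi(a,x)=u_a^\top q(x)$ with $|u_a|=1$ and $|q(x)|\le2K$. Suppose $\xi\le0$ on good pairs and $\xi\ge0$ on the others. Let $\pi$ be a kernel with $\mathbb E\pi\ge e^{-5K}$.*

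(i) *For $0<t\le2K$,*
$$\Pr\nolimits_\pi(\text{good})\le\rho\,e^{100\theta K(1+1/t)}\bigl(1-0.9\Pr\nolimits_\pi(\xi\ge t)\bigr).$$

(ii) $\Pr_\pi(\xi\le-\tau)\le N^{-8}$.

*Proof.* Using one extra coordinate, write $r=-\xi/(4K)$ as an inner product of two unit vectors, one depending on $a$ and one on $x$. For $T\ge1$, the probability that a standard Gaussian vector has inner product at least $T$ with both is a kernel. Write it as $\bar\Phi(T)^2\kappa$, where $\bar\Phi$ is the Gaussian tail. We have $\bar\Phi(T)^2\ge e^{-4T^2}$.

Given the first event, the second has probability at least $\bar\Phi(T\sqrt{(1-r)/(1+r)})$ if $r\ge0$, and at most this if $r\le0$. Since $\bar\Phi(y)e^{y^2/2}$ decreases, $\kappa\ge e^{rT^2/2}$ for $r\ge0$ and $\kappa\le e^{rT^2/2}$ for $r\le0$.

(i) Take $T^2=24K/t$. The factor $\kappa'=0.95\kappa+0.05$ is at least $1$ on good pairs, at most $1$ on the others, and at most $0.1$ where $\xi\ge t$. Under the kernel $\bar\Phi(T)^2\kappa'\pi$, good pairs therefore have probability at least $\Pr_\pi(\text{good})/(1-0.9\Pr_\pi(\xi\ge t))$. This kernel has mean at least $e^{-5K-3-96K/t}$. Apply (4).

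(ii) Take $T^2=72LK/\tau$, so that $\kappa\ge N^9$ where $\xi\le-\tau$. If the claim fails, the kernel $\bar\Phi(T)^2\kappa\pi$ has mean at least $e^{-5K-4T^2}$ and gives good pairs probability at least $1-1/N$. By (4), $1-1/N\le\rho(1+O(N^{-1/4}L^{-4}))$, contrary to the assumption on $\rho$. $\square$

### 5.2. Deleting columns

Deleting columns can make the remaining ones arbitrarily ill-conditioned. We control this by scaling some columns down, following the leverage reweighting of Cohen et al. (2015).

**Definition 5.3** (Frame). *Let $S\subseteq X$ with $\mu(S)\ge1/2$, and let $\omega\colon X\to[0,1]$ be positive exactly on $S$. Put*
$$\Sigma=P[\omega^2],\qquad q=\omega\Sigma^{-1/2}p,\qquad\ell=|q|^2.$$
*We call $(S,\omega)$ a frame if $\ell\le4N$, with equality wherever $0<\omega<1$.*

For a frame, define
$$e=(\ell-(1+\varepsilon)N)_+,\qquad B=P[X\setminus S],\qquad Q[w]=\mathbb E_x[w\,qq^\top].$$
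We call the function $e$ the *excess*. The map $Q$ is monotone in the same sense as $P$, with $Q[1]=I$ and $\|Q[w]\|\le4N\,\mathbb E|w|$. The pair $(X,1)$ is a frame with zero excess.

**Lemma 5.4.** *Let $(S,\omega)$ be a frame.*

(i) *Every $S'\subseteq S$ with $\mu(S')\ge1/2$ carries a frame with $\ell'\ge\ell$ on $S'$.*

(ii) $\mathbb E_xe\le8\|B\|^2/\varepsilon$.

(iii) *For $U\subseteq S$, we have $\|Q[U]\|^2\le\|P[U]\|^2+4\,\mathbb E_x[e1_U]+2\varepsilon N\mu(U)$.*

*Proof.* (i) Put $\omega'^2=\omega^2\exp(y)$ on $S'$ and $\omega'=0$ elsewhere. Minimize
$$\log\det P[\omega'^2]-4N\,\mathbb E_x[y1_{S'}]$$
over all functions $y\le0$ on $S'$. By the Cauchy–Binet formula and general position, the first term is at least a constant plus the sum of the $N$ largest values of $y$. That sum is at least $2N\,\mathbb E_x[y1_{S'}]$, so a minimizer exists.

The derivative in $y(x)$ is $(\ell'(x)-4N)/|X|$. Hence $\ell'\le4N$, with equality where $y<0$. Where $y=0$ we have $\ell'\ge\ell$, since $\Sigma'\preceq\Sigma$. Both claims follow.

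(ii) Use coordinates in which $I-\Sigma$ is diagonal, with entries $y_i\in[0,1)$. Let $\mathcal I=\{i\mid y_i>\varepsilon/2\}$ and $Y=\sum_{i\in\mathcal I}y_i$. Then
$$e\le\sum_{i\in\mathcal I}\omega^2p_i^2\,\frac{y_i}{1-y_i},$$
so $\mathbb E_xe\le Y$. Columns with $0<\omega<1$ have $e\ge2N$, so their measure is at most $Y/(2N)$. Therefore $I-\Sigma-B$ is positive semidefinite with trace at most $Y/2$. This gives $Y/2\le\sqrt{|\mathcal I|}\,\|B\|\le\sqrt{2Y/\varepsilon}\,\|B\|$, and the claim follows.

(iii) Let $H=P[\omega^21_U]$ and $M=\Sigma^{-1}-I\succeq0$. From $H\preceq\Sigma\preceq I$ we get $H^2\preceq H$ and $H\Sigma^{-1}H\preceq H$. Hence
$$\|Q[U]\|^2=\operatorname{tr}(H\Sigma^{-1}H\Sigma^{-1})\le\|H\|^2+2\operatorname{tr}(HM).$$
Here $\operatorname{tr}(HM)=\mathbb E_x[1_U(\ell-\omega^2N)]$. The integrand is at most $e+\varepsilon N$ where $\omega=1$, and at most $4N\le2e$ elsewhere on $U$. $\square$

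### 5.3. Splitting a class of rows

Fix a frame. For $u\in\mathbb R^N$ put
$$\xi_u=u^\top q,\qquad T(u)=Q[\xi_u],\qquad m(u)=\mathbb E_x[\xi_u^2\,q].$$

Let $\gamma$ be a standard Gaussian vector. We use three known inequalities.

- A bounded set $\mathcal M$ is covered by $\exp(O((\mathbb E\sup_{m\in\mathcal M}\gamma^\top m)^2/r^2))$ Euclidean balls of radius $r$.
- For any norm $\|\cdot\|_*$, the Euclidean unit ball is covered by $\exp(O((\mathbb E\|\gamma\|_*)^2/r^2))$ balls of radius $r$ in that norm.
- If $M_k$ are $N\times N$ matrices with $\sum M_kM_k^\top\preceq\nu I$ and $\sum M_k^\top M_k\preceq\nu I$, then $\mathbb E\|\sum\gamma_kM_k\|_{\rm op}\le\sqrt{2\nu\ln(2N)}$.

The first two are the Sudakov and dual Sudakov inequalities (Ledoux and Talagrand 1991, Section 3.3). The third is in Tropp (2015, Theorem 4.1.1).

**Lemma 5.5.** *Let $t,r>0$ and $\Delta\ge1$.*

(i) *The unit vectors split into $\exp(O(NL/t^2))$ parts such that $\mu(|\xi_u-\xi_{u'}|\ge t/2)\le N^{-4}$ for $u,u'$ in the same part.*

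(ii) *The unit vectors with $\|T(u)\|^2\le\Delta$ split into $\exp(O(\Delta L^3/r^2))$ parts such that $|m(u)-m(u')|\le r$ for $u,u'$ in the same part.*

*Proof.* (i) Use $\|u\|_*=(\mathbb E_x|\xi_u|^k)^{1/k}$ with $k=4\log_2N$. Then $\mathbb E\|\gamma\|_*=O(\sqrt{NL})$. Cover with radius $t/8$ and apply Markov's inequality.

(ii) Let $T_k$ be the value of $T$ at the $k$-th unit vector, and let $H=\sum_kT_k^2$. Third moments are symmetric, so $u^\top Hu=\|T(u)\|^2$. For unit $u$ this is at most $4N^2$.

Let $\Pi_0$ be the spectral projector of $H$ for $[0,\Delta]$, and $\Pi_j$ that for $(4^{j-1}\Delta,4^j\Delta]$, where $1\le j\le O(L)$. The vectors in question satisfy $|\Pi_ju|\le2^{1-j}$. The matrices $\Pi_iT_k\Pi_j$ satisfy the third inequality above with $\nu=4^{\max(i,j)}\Delta$. Since $\gamma^\top m(u)=u^\top T(\gamma)u$,
$$\mathbb E\sup_u\gamma^\top m(u)\le\sum_{i,j}2^{2-i-j+\max(i,j)}\sqrt{2\Delta\ln(2N)}=O(\sqrt\Delta\,L^{3/2}).$$
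Apply Sudakov's inequality. $\square$

For a row $a$, let $u_a$ be the unit vector in direction $\Sigma^{1/2}a$ and put $\xi_a=\xi_{u_a}$. Then $\mathbb E_x\xi_a^2=1$, and Lemma 5.2 applies. The *levels* are the numbers $t=2^j\tau\le2K$ with integer $j\ge0$. Put $U_a(t)=\{x\mid\xi_a(x)\ge t\}$. This is a subset of $S$ of measure at most $1/t^2$.

A *class* is a subset of $A_1$. It is *large* if its measure is at least $e^{-4K}$. A row is *regular* if
$$\mu(\xi_a\le-\tau)\le N^{-4}\quad\text{and}\quad\|P[U_a(t)]\|\le150\Lambda(1+1/t)\ \text{ for all levels }t.\tag{6}$$

**Lemma 5.6.** *In a large class $C$, at most a fraction $N^{-2}$ of the rows is not regular.*

*Proof.* By Lemma 5.2(ii) for $C\times X$, the first condition fails on at most a fraction $N^{-4}$ of $C$. There are $O(L)$ levels, so it suffices to show that the second fails at a given level on less than a fraction $N^{-3}$.

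Suppose it fails on a set $C'$ of at least that size. Put $F_a=\|P[U_a(t)]\|\ge1$ and
$$\pi(a,x)=1_{C'}(a)\,\frac{p(x)^\top P[U_a(t)]\,p(x)}{N^2F_a}=\mathbb E_{x'}\Bigl[\frac{1_{C'}(a)1_{U_a(t)}(x')}{F_a}\cdot\frac{(p(x)^\top p(x'))^2}{N^2}\Bigr].$$
The second expression shows that $\pi$ is a kernel.

Let $F$ and $G$ be the averages over $C'$ of $F_a$ and of $\operatorname{tr}P[U_a(t)]/F_a$. Then $1\le G\le\sqrt N$, so $\mathbb E\pi=\mu(C')G/N^2\ge e^{-5K}$. Moreover,
$$\Pr\nolimits_\pi(\xi\ge t)=F/G,\qquad\Pr\nolimits_\pi(\text{good})\ge\rho(1-32\Lambda/G),$$
where the second relation uses $\langle P[U_a(t)],P[D_a]\rangle\ge-32\Lambda F_a$. Lemma 5.2(i) gives
$$0.9F\le32\Lambda+100\theta K(1+1/t)G\le132\Lambda(1+1/t).$$
This contradicts $F>150\Lambda(1+1/t)$. $\square$

We now split a class so that the number of parts is paid for by columns that become poor.

**Lemma 5.7.** *The regular rows of a class can be partitioned into children $C'$, with lengths $b(C')\ge L$ satisfying $\sum_{C'}\exp(-b(C'))\le1$, such that:*

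(i) $b(C')=O(K/L+L\|B\|^2/\varepsilon^2)$.

(ii) *If $C'$ is large, there is $V\subseteq S$ with $D_{C'}<-3/4$ on $V$ and*
$$b(C')=O\Bigl(\varepsilon NL^8\mu(V)+\frac L\varepsilon\bigl(\|P[V]\|^2+\mathbb E_x[e1_V]\bigr)\Bigr).$$

*Proof.* We assign each regular row a type and a level $t$. Rows with the same type and level are split so that any two rows of one child satisfy
$$\mu(\xi_a\ge t,\ \xi_{a'}<t/2)\le\eta\tag{7}$$
for a number $\eta$ given below. Let $c$ be a large constant.

*Heavy rows.* A row is heavy if $\|Q[U_a(t)]\|^2\ge16\varepsilon N/t^2$ at some level $t$, and we assign it such a level. Split by Lemma 5.5(i) and set $b=cNL/t^2\ge L$. Then (7) holds with $\eta=N^{-4}$.

*Light rows.* All other regular rows are light. For them,
$$|\xi_a|\le\tau+\sum_t2t\,1_{U_a(t)}+2K\,1_{\{\xi_a\le-\tau\}}$$
gives $\|T(u_a)\|^2\le\Delta$ with $\Delta=O(\varepsilon NL^2)$.

By (6), the values $\xi_a\ge1/2$ contribute at least $1/2$ to $\mathbb E_x\xi_a^2$. At most $L$ levels are at least $1/4$, so one of these satisfies
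$$\mu(U_a(t))\ge\frac1{8Lt^2}.\tag{8}$$
Assign this level, split by Lemma 5.5(ii) with $r=10^{-4}t/L$, and set $b=c\,\varepsilon NL^7/t^2$. By (8), $\|Q[U_a(t)]\|\ge u_a^\top Q[U_a(t)]u_a\ge1/(8L)$. As the row is light, this implies $b\ge L$.

Two rows of one child satisfy
$$\mathbb E_x[(\xi_a+\xi_{a'})(\xi_a-\xi_{a'})^2]=(m(u_a)-m(u_{a'}))^\top(u_a-u_{a'})\le2r.$$
The integrand is at least $-8(\xi_a)_-^3-8(\xi_{a'})_-^3$, whose mean is $-O(\tau^3)$ by (6). It is at least $t^3/8$ where $\xi_a\ge t$ and $-\tau<\xi_{a'}<t/2$. So (7) holds with $\eta=1/(400Lt^2)$.

For large $c$, each of the $O(L)$ combinations of type and level has at most $\exp(b/2)$ children. Since $b\ge L$, we obtain $\sum\exp(-b)\le1$.

*Proof of (i).* For light rows, (5), (6) and (8) give $1/t^2=O(L\Lambda/\sqrt N)$. By (3), $b=O(K/L)$. For heavy rows, Lemma 5.4 and (6) give
$$14\,\varepsilon N/t^2\le O(\Lambda^2)(1+1/t^2)+32\|B\|^2/\varepsilon.$$
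As $\Lambda^2=o(\varepsilon N)$, the claim follows from (3).

*Proof of (ii).* Fix $a\in C'$, and put $U=U_a(t)$ and $V=\{x\in U\mid D_{C'}(x)<-3/4\}$. By (7), outside a set of measure at most $20\eta$, every $x\in U$ has $\xi_{a'}(x)\ge t/2$ for at least 95% of the rows $a'\in C'$.

Suppose such columns outside $V$ had measure at least $N^{-4}$. With $C'$ they would form a rectangle of measure at least $e^{-5K}$ and density at least $\rho/4$. But Lemma 5.2(i), applied with $t/2$, bounds this density by $(0.145+o(1))\rho$. Hence
$$\mu(U\setminus V)\le20\eta+N^{-4}.$$

For light rows this gives $\mu(V)\ge1/(16Lt^2)$, as required. For heavy rows it gives $\|Q[U\setminus V]\|\le84N^{-3}$, so $\|Q[V]\|^2\ge8\varepsilon N/t^2$. Lemma 5.4(iii) then yields $6\varepsilon N/t^2\le\|P[V]\|^2+4\,\mathbb E_x[e1_V]$. $\square$

### 5.4. The splitting process

*Proof of Proposition 4.1.* We build a tree. Each node has a class $C$, a column set $S$, an excess $e$ and a total length $k$. The root has class $A_1$, frame $(X,1)$ and $k=0$.

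A node is a leaf if $C$ is not large or $\mu(S)<1/2$. Otherwise we apply Lemma 5.7. Every child $C'$ with $k+b(C')\le K$ becomes a node with total length $k+b(C')$ and column set
$$S'=\{x\in S\mid D_{C'}(x)\ge-1/2\}.$$
If $\mu(S')\ge1/2$, it receives a frame from Lemma 5.4(i). Otherwise we set $e'=e1_{S'}$. The remaining rows of $C$ form one leaf, which inherits $S$, $e$ and $k$.

In all cases the excess does not decrease on surviving columns, and Lemma 5.4(ii) remains true with $B=P[X\setminus S]$. The tree has depth at most $K/L+1$. By the bound on $\sum\exp(-b)$, at most $e^K$ children become nodes at each depth. So there are at most $e^{2K}$ leaves.

Follow a uniformly random row of $A_1$ down the tree. Write $C_j,S_j,e_j,B_j,k_j$ for the data at depth $j$, kept constant after the leaf, and let $J$ be the depth of the tree. From now on, $\mathbb E$ without a subscript averages over the row. For each column, $D_j=D_{C_j}$ is a martingale. Let $V_j\subseteq S_{j-1}\setminus S_j$ be the set from Lemma 5.7(ii) if step $j$ enters a large child, and let $V_j=\emptyset$ otherwise.

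*Step 1: $\mathbb E\|B_J\|^2=O(\Lambda^2)$.* For a leaf $C$ and $y>0$, inequality (4) bounds the measure of the rectangle $C\times\{D_C\ge y\}$ by $(1+y)^{-\lambda}$. Summing over the leaves gives $\Pr_{a,x}(D_J\ge y)\le2e^{2K}(1+y)^{-\lambda}$. With $y_0=4\theta K$, integration gives
$$\mathbb E\,\mathbb E_x(D_J-y_0)_+^2\le e^{-K}.\tag{9}$$
Let $w=(D_J)_-=(D_J)_+-D_J$. We have $\|P[D_J]\|\le32\Lambda$ by the definition of $A_1$, and $\|P[y_0]\|=4\Lambda$. With (5) and (9), this gives $\mathbb E\|P[w]\|^2=O(\Lambda^2)$.

The next argument is the case $p=2$ of the dual Doob inequality (see Junge 2002). Put $X_j=S_{j-1}\setminus S_j$. On $X_j$ we have $\mathbb E[w\mid C_j]\ge-D_j>1/2$. Since $0\preceq B_j\preceq B_J$ and the sets $X_j$ are disjoint,
$$\mathbb E\|B_J\|^2\le2\sum_j\mathbb E\langle B_j,P[X_j]\rangle\le4\sum_j\mathbb E\langle B_j,P[w1_{X_j}]\rangle\le4\,\mathbb E\langle B_J,P[w]\rangle.$$
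The Cauchy–Schwarz inequality completes the step.

*Step 2: $\sum_j\mathbb E\,\mathbb E_x[e_{j-1}1_{V_j}]=O(\Lambda^2/\varepsilon)$.* Put $\Theta_j=\mathbb E_x[e_j(D_j+1/2)]$, so that $\Theta_0=0$. Consider a step into a child. The factor $D_j+1/2$ is nonnegative on $S_j$, where $e_j\ge e_{j-1}$. It is negative on $X_j$, where $e_j=0$, and it is below $-1/4$ on $V_j$. Thus
$$\Theta_j\ge\mathbb E_x[e_{j-1}(D_j+1/2)]+\tfrac14\mathbb E_x[e_{j-1}1_{V_j}].$$
For all other steps this holds with equality. The first term on the right has the same expectation as $\Theta_{j-1}$, so the sum in question is at most $4\,\mathbb E\Theta_J$. Finally,
$$\Theta_J\le\mathbb E_xe_J+4N\,\mathbb E_x(D_J-y_0)_+.$$
Apply Lemma 5.4(ii), Step 1 and (9).

*Step 3: $\mathbb Ek_J=O(K/L)$.* The sets $V_j$ are disjoint subsets of $X\setminus S_J$. Hence
$$\sum_j\|P[V_j]\|^2\le\|B_J\|^2,\qquad\sum_j\mu(V_j)\le\|B_J\|/\sqrt N.$$
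The row ends in a class that is not large with probability at most $2e^{-2K}$, and always $k_J\le K$. Lemma 5.7(ii), Steps 1 and 2, and (3) therefore give
$$\mathbb Ek_J=O\bigl(\varepsilon L^8\Lambda\sqrt N+L\Lambda^2/\varepsilon^2\bigr)=O(K/L).$$

*Step 4: the contradiction.* Every row stops for one of four reasons.

- Its class is not large. This has probability at most $2e^{-2K}$.
- We have $\mu(S_J)<1/2$. Then $\|B_J\|\ge\sqrt N/2$, which has probability $O(\Lambda^2/N)$.
- The row is not regular at some node. By Lemma 5.6, this has probability $O(K/N^2)$.
- Its next child has a length $b$ with $k_J+b>K$. By Lemma 5.7(i), $k_J+b\le k_J+O(K/L+L\|B_J\|^2/\varepsilon^2)$. The right side has expectation $O(K/L)$, so this has probability $O(1/L)$.

For large $N$ these probabilities sum to less than one, which is impossible. Hence $\rho\ge1-N^{-1/4}$. $\square$

## 6. OUTLOOK AND CONCLUSION

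Under Assumption 2.1, the existence of a certificate of polynomial size lets us certify optimality with $2^{o(n)}(1+\log|\mathcal Z|)$ convex subproblems. The range of the integer variables enters only through the last factor.

We do not claim that the exponent $7/8$ is optimal. The following example shows that, in Theorem 3.1, it cannot go below $1/2$.

**Example 6.1.** Let $X=\{-1,1\}^n$ and $\alpha=1/4$. For large $n$, each half space $u^\top x\ge\sqrt n/2$ with $u\in X$ contains at least a quarter of $X$. By Hoeffding's inequality, a point of depth at least $4^{-\Gamma}$ has squared norm $O(\Gamma)$. By the same inequality, it lies in at most a fraction $e^{-\Omega(n/\Gamma)}$ of these half spaces. Hence $4^\Gamma\ge e^{\Omega(n/\Gamma)}$, that is, $\Gamma=\Omega(\sqrt n)$.

The result is asymptotic, and our proof gives no efficient way to find the sets $W$. It remains open whether they can be constructed in comparable time with an integer linear solver as a black box.

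## REFERENCES

- Alman, J., S. Patel, and R. A. Servedio (2026). "Learning functions of halfspaces". arXiv:2603.08700.
- Alon, N. and D. J. Kleitman (1992). "Piercing convex sets and the Hadwiger–Debrunner (p,q)-problem". In: *Advances in Mathematics* 96, pp. 103–112.
- Alon, N. and A. Naor (2006). "Approximating the cut-norm via Grothendieck's inequality". In: *SIAM Journal on Computing* 35, pp. 787–803.
- Baes, M., T. Oertel, and R. Weismantel (2016). "Duality for mixed-integer convex minimization". In: *Mathematical Programming* 158, pp. 547–564.
- Basu, A., H. Jiang, P. Kerger, and M. Molinaro (2023). "Information complexity of mixed-integer convex optimization". arXiv:2308.11153.
- Basu, A. and T. Oertel (2017). "Centerpoints: a link between optimization and convex geometry". In: *SIAM Journal on Optimization* 27, pp. 866–889.
- Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth (1989). "Learnability and the Vapnik–Chervonenkis dimension". In: *Journal of the ACM* 36, pp. 929–965.
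- Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). "Uniform sampling for matrix approximation". In: *Proceedings of ITCS 2015*.
- Forster, J. (2002). "A linear lower bound on the unbounded error probabilistic communication complexity". In: *Journal of Computer and System Sciences* 65, pp. 612–625.
- Halbig, K., L. Hümbs, F. Rösel, L. Schewe, and D. Weninger (2024). "Computing optimality certificates for convex mixed-integer nonlinear problems". In: *INFORMS Journal on Computing* 36, pp. 1579–1610.
- Junge, M. (2002). "Doob's inequality for non-commutative martingales". In: *Journal für die reine und angewandte Mathematik* 549, pp. 149–190.
- Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Lu, S. (2026). "Learning intersections of two halfspaces". arXiv:2612.19653.
- Luo, J. (2026). "Integer programming in deterministic singly exponential time". arXiv:2612.22721.
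- Paat, J., M. Schlöter, and E. Speakman (2022). "Constructing lattice-free gradient polyhedra in dimension two". In: *Mathematical Programming* 192.
- Patel, S. and S. Vempala (2026). "Tight bounds for learning polyhedra with a margin". arXiv:2604.14614.
- Rothvoss, T. (2014). "A direct proof for Lovett's bound on the communication complexity of low rank matrices". arXiv:1409.6366.
- Tropp, J. A. (2015). "An introduction to matrix concentration inequalities". In: *Foundations and Trends in Machine Learning* 8, pp. 1–230.
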